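# Lyapunov Exponents of Probability Current Flows: What First-Order Trajectory Matching Inherits from a Chaotic System

Claude

*Autonomous unpublished manuscript*

**Abstract.** First-Order Trajectory Matching (FTM) replaces a stochastic system by the deterministic flow of its probability current velocity. We ask whether this flow has the Lyapunov exponents of the underlying dynamics. For every smooth confining drift, with no hyperbolicity assumption, we show that in the small-noise limit the flow keeps every nonnegative exponent of the drift. The negative exponents are replaced by new ones whose sum cancels the positive exponents on average. Hence the surrogate has a positive exponent exactly when the drift has one, and a chaotic spectrum $(\lambda,0,\lambda_3)$ becomes $(\lambda,0,\theta)$ with $\theta\le0$ and $\mathbb E\theta=-\lambda$. In this general result the noise vanishes before the horizon grows. For transitive Anosov drifts with one stable direction we also treat infinite horizons at fixed small noise. There the current velocity is itself Anosov, it is orbit equivalent to the drift, and its entropy converges to that of the physical measure.

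## 1 Introduction

**Overview: Sensitivity of deterministic surrogates.** Jha et al. [1] propose FTM for ensemble prediction of chaotic and stochastic systems. The method learns the probability current velocity [2] and integrates it as an ordinary differential equation, which reproduces time marginals and mean currents. Neither of these says how fast two nearby ensemble members separate. Separation rates set the predictability horizon, and Lyapunov exponents are a standard test for learned chaotic models [3]. We therefore ask whether the FTM flow of a chaotic system is chaotic, and with which exponents.

**Closeness to the drift does not settle the question.** For noise of strength $\sqrt{2\epsilon}$, the current velocity differs from the drift by $O(\sqrt\epsilon)$ at typical points. But the stationary density varies on the length scale $\sqrt\epsilon$, so the Jacobians can differ at order one. For a dissipative drift they must differ, because the FTM flow preserves a smooth density. The issue is which exponents absorb this change.

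**Our approach: Magnifying the density along an orbit.** We observe the stationary density at scale $\sqrt\epsilon$ from a frame that follows a typical orbit of the drift. The limit is a random positive solution of a heat equation with an infinite past, and its mean is bounded. This forces it to be constant in every direction with a nonnegative exponent. The score correction therefore leaves those directions untouched.

**Literature review.**

***Probability flows.*** The error bounds in [1] take the Lipschitz constant of the current velocity as given. Cont [4] studies well-posedness of probability flows. Chandramoorthy and de Clercq [5] use finite-time Lyapunov vectors of generative flows to explain the robustness of their support. We know of no earlier result relating the exponents of the physical-time current flow to those of a chaotic drift.

***Small-noise stationary densities.*** Kifer [6] proved convergence to the Sinai–Ruelle–Bowen (SRB) measure for hyperbolic systems. Heninger, Lippolis and Cvitanović [7] approximate stationary densities of noisy chaotic systems by local Gaussians obtained from linearized dynamics. Bedrossian, Blumenthal and Punshon-Smith [8] identify the Fisher information with the volume contraction rate, and we use a localized form of their identity. Our Hessian upper bound is of Hamilton's matrix Harnack type [9]. Lemma 1 is a dual version of the collapse of Kalman covariances onto the unstable and neutral directions [10].

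***Volume-preserving Anosov flows.*** Asaoka [11], building on Cawley [12], proved that every transitive codimension-one Anosov flow is orbit equivalent to some volume-preserving one. His construction uses Markov partitions and a change of smooth structure. We show that the current velocity is such a model.

**Contributions.**

(a) Show for general drifts that the Hessian of the log-density, scaled by $\epsilon$, vanishes asymptotically on all directions with nonnegative exponent.

(b) Deduce that the FTM flow inherits these exponents, and determine the mean sum of the others.

(c) Prove uniform hyperbolicity of the FTM flow at fixed small noise, and convergence of its entropy, for transitive Anosov drifts with one stable direction.

## 2 Setup, preliminaries, and problem formulation

**Setup.** Let $b$ be a smooth vector field on $\mathbb R^d$ and consider
$$\mathrm dX=b(X)\,\mathrm dt+\sqrt{2\epsilon}\,\mathrm dW,\qquad L=\epsilon\Delta+b\cdot\nabla .$$
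A constant invertible diffusion matrix reduces to this case by a linear change of variables. We assume that $b$ is *confining*: there are a smooth $V\ge0$ with compact sublevel sets and a constant $V_0$ such that $LV\le-1$ on $\{V\ge V_0\}$ for all small $\epsilon$. The process is then ergodic, with a smooth positive stationary density $\rho=\rho_\epsilon$ [13]. Write
$$u=-\epsilon\log\rho,\qquad p=\nabla u,\qquad P=\nabla^2u .$$
The learning target of FTM in the stationary state, and its Jacobian, are
$$v_\epsilon=b+p,\qquad \nabla v_\epsilon=\nabla b+P. \tag{1}$$
Since $\operatorname{div}(\rho v_\epsilon)=0$, the local flow $\hat\varphi_t$ of $v_\epsilon$ preserves $\rho$. We call it the FTM flow and write $\hat x(t)$ for its trajectory with $\hat x(0)\sim\rho_\epsilon$.

A *zero-noise limit* is a weak limit $\mu$ of $\rho_\epsilon$ along a sequence $\epsilon\to0$. Such limits exist, have compact support, and are invariant under the flow $\varphi_t$ of $b$ (Appendix A.2). For $\mu$-almost every $x$, the Oseledets theorem [14] provides the Lyapunov exponents of $b$. Let $E(x)$ be the sum of the Oseledets spaces with nonnegative exponent, $m(x)=d-\dim E(x)$ the number of negative exponents, and $\Lambda(x)$ the sum of the positive exponents. Exponents are always counted with multiplicity. Along an orbit we write $\Phi_t=D\varphi_t(x)$ and $B_t=\nabla b(\varphi_tx)$.

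**Problem formulation.** The finite-time exponents of the FTM flow are
$$\hat\lambda_i(\epsilon,T)=T^{-1}\log s_i\big(D\hat\varphi_T(\hat x(0))\big),\qquad i=1,\dots,d,$$
where $s_i$ are the singular values. We seek their behavior for small noise and long horizons. The probability that the trajectory fails to exist up to time $T$ will be shown to vanish as $\epsilon\to0$, and we define all quantities arbitrarily on that event.

## 3 Lyapunov exponents of the FTM flow

### 3.1 From linearized noise to the Jacobian of the current velocity

**The precision of the linearized noise.** Fix $x\in\operatorname{supp}\mu$. The solution of $\mathrm d\xi=B_t\xi\,\mathrm dt+\sqrt2\,\mathrm dW$ with $\xi(-T)=0$ has, at time $0$, the covariance
$$Q_T(x)=2\int_{-T}^0\Phi_s^{-1}\Phi_s^{-\top}\,\mathrm ds .$$
This matrix increases with $T$. Hence $S(x)=\lim_{T\to\infty}Q_T(x)^{-1}$ exists and is positive semidefinite and uniformly bounded.

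**Lemma 1.** *We have $\ker S(x)=E(x)$ for $\mu$-almost every $x$. Along orbits, $S_t=S(\varphi_tx)$ satisfies*
$$\dot S=-SB-B^\top S-2S^2. \tag{2}$$

Proof in Appendix A.1.

**The limiting Jacobian.** The stationary density need not be locally Gaussian, since near a strange attractor it superposes many sheets. The next result shows that $S$ still constrains its Hessian.

**Proposition 1.** *Let $\rho_\epsilon\to\mu$ along a sequence $\epsilon\to0$. Along a subsequence, $(\hat x(t),P(\hat x(t)))_{t\in\mathbb R}$ converges in law, locally uniformly in $t$, to a stationary process $(x_t,H_t)$ with $x_t=\varphi_t(x_0)$ and $x_0\sim\mu$. We have $\mathbb E|H_0|^2<\infty$ and*
$$H_0E(x_0)=0\ \text{ a.s.},\qquad H_0\preceq S(x_0)\ \text{ a.s.},\qquad \mathbb E\operatorname{Tr}(\nabla b(x_0)+H_0)=0. \tag{3}$$

Proof in Appendix A.3. The measure $\mu$ need not be ergodic, hyperbolic, or SRB.

### 3.2 The small-noise spectrum

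**Theorem 1.** *Let $\epsilon\to0$ along the subsequence of Proposition 1, and then let $T\to\infty$. Then $(\hat x(0),\hat\lambda_1,\dots,\hat\lambda_d)$ converges in law. The limit consists of a point $x_0\sim\mu$ and the decreasing arrangement of*

- *the $d-m(x_0)$ nonnegative Lyapunov exponents of $b$ at $x_0$, and*
- *$m=m(x_0)$ further random exponents $\theta_1\ge\dots\ge\theta_m$.*

*These satisfy the following.*

1. *$\sum_i\theta_i\le0$ almost surely, and $\mathbb E\sum_i\theta_i=-\int\Lambda\,\mathrm d\mu$.*
2. *If $\Lambda=0$ $\mu$-almost everywhere, then all $d$ limiting exponents vanish almost surely.*
3. *If the condition number of $S(x)$ on $E(x)^\perp$ is at most $\kappa$ for $\mu$-almost every $x$, then almost surely*
$$\theta_1\le\frac{(\sqrt\kappa-1)^2}{4\sqrt\kappa}\,\Big|\sum_i\theta_i\Big| .$$

Proof in Appendix A.4. Thus the limit has a positive exponent with positive probability if and only if the drift has one on a set of positive $\mu$-measure. If $m=1$, the positive exponents of the two flows coincide. The mean of the remaining exponent is then $-\int\Lambda\,\mathrm d\mu$, however strongly the drift contracts.

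### 3.3 Finite versus infinite horizons

An infinite horizon at fixed noise requires bounds at every point, because rare visits to a bad region could destroy the expansion. We obtain such bounds under uniform hyperbolicity.

Let $\mathcal M$ be a closed connected Riemannian manifold of dimension $d$, and define $\rho,u,p,P,v_\epsilon$ from the generator $\epsilon\Delta+b\cdot\nabla$ as before. Assume that $b$ is smooth and generates a transitive Anosov flow, with
$$T\mathcal M=E^u\oplus\mathbb Rb\oplus E^s,\qquad \dim E^s=1 .$$
This includes every transitive Anosov flow in dimension three. Let $n$ be a unit normal to $E=E^u\oplus\mathbb Rb$; its sign will not matter. Formula (7) below gives, at every point,
$$S=\sigma\,nn^\top,\qquad \sigma^{-1}=2\int_{-\infty}^0|\Phi_s^{-\top}n|^2\,\mathrm ds . \tag{4}$$

**Proposition 2.** *Let $\ell=\log(1/\epsilon)$. There are $C,\gamma>0$ such that, for small $\epsilon$ and uniformly on $\mathcal M$,*
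$$|p|\le C\sqrt{\epsilon\ell},\qquad P=(\sigma-k)\,nn^\top+O(\epsilon^\gamma), \tag{5}$$
*where $k=k_\epsilon(x)$ satisfies $0\le k\le C\ell$.*

**Theorem 2.** *For all small $\epsilon$, each field $(1-\tau)b+\tau v_\epsilon$ with $\tau\in[0,1]$ is Anosov. In particular, the FTM flow is orbit equivalent to the flow of $b$ and is ergodic for $\rho_\epsilon$.*

*The FTM flow has $d-2$ positive Lyapunov exponents. Their sum, which is its Kolmogorov–Sinai entropy, converges as $\epsilon\to0$ to the entropy $\Lambda$ of the SRB measure of $b$. Its negative exponent converges to $-\Lambda$.*

The proofs are in Appendices A.5 and A.6. Structural stability alone does not give this result, because $v_\epsilon$ is in general not $C^1$-close to $b$.

## 4 Examples

**1. Rotating Ornstein–Uhlenbeck process.** This is the introductory example of [1]. Take $b=-\beta x+\Omega Jx$ in the plane, with $J$ the rotation by a right angle and $\beta>0$. Then $E=0$ and $P=S=\beta I$. The FTM flow is a rigid rotation, so the exponents $(-\beta,-\beta)$ become $(0,0)$. By Theorem 1(2), all exponents likewise vanish in the limit for any confining drift whose zero-noise limit lies on attracting fixed points and cycles.

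**2. Lorenz-63.** The Lorenz drift is confining, with $V=x_1^2+x_2^2+(x_3-c)^2$ for a suitable $c$. For any ergodic zero-noise limit with exponents $\lambda>0>\lambda_3$, Theorem 1 gives
$$(\lambda,0,\lambda_3)\ \longmapsto\ (\lambda,0,\theta),\qquad \theta\le0,\quad \mathbb E\theta=-\lambda. \tag{6}$$
If that limit is the physical measure at the classical parameters, the numerically reported spectrum $(0.91,0,-14.57)$ becomes $(0.91,0,-0.91)$ on average.

## 5 Conclusions and limitations

The FTM objective contains no information about pairs of trajectories. At weak noise its minimizer nevertheless reproduces every expansion rate of the drift. The contraction rates change, so negative exponents measured on an exact FTM surrogate should not be read as those of the physical system.

*Limitations.* *(i)* Theorem 1 lets the noise vanish first. We prove the opposite order of limits only in the setting of Theorem 2. *(ii)* Theorem 1 identifies the sum of the new exponents only in the mean. For $m\ge2$, we do not decide whether an individual $\theta_i$ can be positive. *(iii)* The results concern stationary states, nondegenerate noise, and the exact current velocity. On compact sets the drift has excess FTM loss only $O(\epsilon)$, by Lemma 2, so a trained network need not resolve the difference between the two spectra.

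## A Proofs

Constants $c,C>0$ do not depend on $\epsilon$ and may change from line to line.

### A.1 Proof of Lemma 1

For a fixed starting time, the covariance of the linearized noise solves $\dot Q=BQ+QB^\top+2I$. Its inverse solves (2). Sending the starting time to $-\infty$ and using bounded convergence in the integral form of the equation proves (2) for $S$.

For $n\in\mathbb R^d$ put $n_s=\Phi_s^{-\top}n$, and define
$$q_x(n)=2\int_{-\infty}^0|n_s|^2\,\mathrm ds=\lim_{T\to\infty}n^\top Q_Tn,\qquad N(x)=\{n:q_x(n)<\infty\}.$$
We claim that
$$e^\top Se=\max_{n\in N(x)}\big(2n\cdot e-q_x(n)\big). \tag{7}$$
The inequality $\ge$ follows from $e^\top Q_T^{-1}e\ge2n\cdot e-n^\top Q_Tn$. Conversely, let $n^T=Q_T^{-1}e$. For $T'\le T$ we have $n^T\cdot Q_{T'}n^T\le n^T\cdot e$. Letting $T\to\infty$ and then $T'\to\infty$ gives $q_x(Se)\le e^\top Se$, so $n=Se$ attains equality. By (7), $\ker S=N^\perp$.

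By the Oseledets theorem for the adjoint cocycle, $E^\perp$ consists of those $n$ for which $n_s$ decays exponentially as $s\to-\infty$. Thus $E^\perp\subset N$.

For the converse, choose a measurable $\alpha(x)\in(0,1]$ with $\alpha(x)q_x(n)\le2|n|^2$ on $N(x)$. For $n\in N(x)$, the function $q(t)=2\int_{-\infty}^t|n_s|^2\mathrm ds=q_{\varphi_tx}(n_t)$ satisfies $\dot q\ge\alpha(\varphi_tx)q$. The backward Birkhoff average of $\alpha$ is positive almost everywhere, so $q(t)$ decays exponentially as $t\to-\infty$. Since $B$ is bounded, $|n_t|^2\le Cq(t)$. Hence $n\in E^\perp$. ∎

### A.2 Integral bounds on the stationary density

The stationary Fokker–Planck equation is equivalent to
$$|p|^2+b\cdot p=\epsilon\Delta u+\epsilon\operatorname{div}b. \tag{8}$$
Let $\mathcal L=\epsilon\Delta-(b+2p)\cdot\nabla$ be the formal adjoint of $L$ in $L^2(\rho)$. Equation (8) and its gradient give
$$\mathcal Lu=-|p|^2-\epsilon\operatorname{div}b,\qquad \mathcal L|p|^2=2\epsilon|P|^2+2p\cdot(\nabla b)p-2\epsilon\,p\cdot\nabla\operatorname{div}b. \tag{9}$$

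**Lemma 2.** *There is a compact set $\mathcal K$ with $\int_{\mathcal K^c}\rho\le C\epsilon$. If $\chi\in C_c^\infty$ takes values in $[0,1]$ and equals $1$ near $\mathcal K$, then*
$$\int\chi\,(\epsilon^{-1}|p|^2+|P|^2)\,\rho\le C_\chi,\qquad \lim_{\epsilon\to0}\int\chi\,(\operatorname{div}v_\epsilon)\,\rho=0 .$$

*Proof.* Choose a smooth convex $\eta$ with $\eta=0$ below $V_0$ and $\eta'=1$ above $V_0+1$. Then $L\eta(V)\le-\eta'(V)+C\epsilon$. Itô's formula with localization, together with ergodicity, gives $\int\eta'(V)\rho\le C\epsilon$. Take $\mathcal K=\{V\le V_0+1\}$.

Interior elliptic estimates on balls of radius $\epsilon$ give $\rho\le C\epsilon^{-d}$ on compact sets. There, $|\rho\log\rho|\le C\rho\log(1/\epsilon)+\sqrt\rho$. Since $L\chi$ is bounded and has compact support outside $\mathcal K$, the first identity in (9) yields
$$\int\chi\,(\epsilon^{-1}|p|^2+\operatorname{div}b)\,\rho=\int(L\chi)\,\rho\log\rho\longrightarrow0. \tag{10}$$
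As $\chi$ is arbitrary, $\int_U|p|^2\rho\le C_U\epsilon$ for every compact $U$. Inserting the second identity of (9) into $\int\chi(\mathcal L|p|^2)\rho=\int(L\chi)|p|^2\rho$ now gives $\epsilon\int\chi|P|^2\rho\le C\epsilon$.

Finally, integration by parts shows that $\int\chi(\operatorname{div}v_\epsilon)\rho$ equals the left side of (10) minus $\int(\nabla\chi\cdot p)\rho$. Both terms tend to zero. ∎

In particular, $(\rho_\epsilon)$ is tight and its limits $\mu$ are supported in $\mathcal K$. They satisfy $\int b\cdot\nabla f\,\mathrm d\mu=0$ for all test functions $f$, so they are invariant. In Appendix A.3, $\varphi_t$ denotes the complete flow of $\chi b$, which agrees with that of $b$ on $\operatorname{supp}\mu$.

### A.3 Proof of Proposition 1

**Step 1: Compactness.** For $x=\hat x(0)\sim\rho$, define
$$r_\epsilon(t,\xi)=\frac{\rho(\varphi_tx+\sqrt\epsilon\,\xi)}{\rho(x)},\qquad \zeta_\epsilon(t)=\frac{\hat x(t)-\varphi_tx}{\sqrt\epsilon}.$$
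For each $T$, choose a neighborhood $U_T$ of $\operatorname{supp}\mu$ whose orbits stay in $\{\chi=1\}$ for $|t|\le T$. Then $\mathbb P(x\in U_T)\to1$. On this event, for $|t|\le T$,
$$\partial_tr_\epsilon=\Delta r_\epsilon-\operatorname{div}(b_\epsilon r_\epsilon),\qquad b_\epsilon(t,\xi)=\int_0^1\nabla b(\varphi_tx+s\sqrt\epsilon\,\xi)\,\xi\,\mathrm ds. \tag{11}$$
The coefficients and all their derivatives are bounded on bounded sets, uniformly in $\epsilon$ and $x$.

For bounded continuous $f\ge0$, the denominator of $r_\epsilon$ cancels the law of $x$. A change of variables gives
$$\mathbb E\big[f(x)\det D\varphi_t(x)\,r_\epsilon(t,\xi)\big]=\int f\big(\varphi_{-t}(y-\sqrt\epsilon\,\xi)\big)\rho(y)\,\mathrm dy\longrightarrow\int f\,\mathrm d\mu. \tag{12}$$
Taking $f=1$ shows that $\mathbb Er_\epsilon(t,\xi)\le C_T$ for $|t|\le T$ and all $\xi$. Interior estimates for (11) bound each $C^i$ norm on a cylinder by the $L^1$ norm on a larger cylinder. Hence $r_\epsilon$ is tight in $C^\infty(\mathbb R^{1+d})$.

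For $x\in U_T$ and $|t|\le T$, and until $\hat x$ leaves a fixed large ball,
$$|\dot\zeta_\epsilon|\le C|\zeta_\epsilon|+\epsilon^{-1/2}|p(\hat x(t))| .$$
The local flow preserves $\rho$. By Lemma 2, the last term therefore has a bounded second moment on the event that no exit has occurred. Grönwall's inequality bounds the expectations of $\sup|\zeta_\epsilon|^2$ and $\int|\dot\zeta_\epsilon|^2$ up to the exit. So an exit during $[-T,T]$ has probability tending to zero, and $\zeta_\epsilon$ is tight. Pass to a subsequence along which $(x,r_\epsilon,\zeta_\epsilon)\to(x_0,r,\zeta)$ in law.

**Step 2: A heat equation with bounded mean.** The limit satisfies $r\ge0$, $r(0,0)=1$, and $\partial_tr=\Delta r-\operatorname{div}(B_t\xi\,r)$. Therefore
$$w(t,y)=\det\Phi_t\;r(t,\Phi_ty)\qquad\text{solves}\qquad \partial_tw=\Phi_t^{-1}\Phi_t^{-\top}:\nabla^2w .$$
By (12) and Fatou's lemma, for $\mu$-almost every $x_0$,
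$$\mathbb E[w(t,y)\mid x_0]\le1\qquad\text{for all }(t,y). \tag{13}$$
Here one first treats rational $(t,\xi)$, and then uses continuity and Fatou's lemma again.

A nonnegative solution of such an equation is the convolution of its earlier values with the fundamental solution (Widder's theorem, in the form of [15]). Since $w(0,0)=1$, it follows that $w>0$ everywhere. If $\mathcal N_T$ denotes the centered Gaussian density with covariance $Q_T(x_0)$, then
$$w(0,\cdot)=w(-T,\cdot)*\mathcal N_T\qquad\text{for every }T>0. \tag{14}$$

**Step 3: The limiting Hessian.** Put $H_t=-\nabla^2\log r(t,\zeta(t))$. We have $P(\hat x(t))=-\nabla^2\log r_\epsilon(t,\zeta_\epsilon(t))$, so positivity of $r$ gives the asserted convergence. The limit is stationary because $\hat\varphi_t$ preserves $\rho$. Lemma 2 gives $\mathbb E|H_0|^2<\infty$ and uniform integrability of $\chi(x)P(x)$, and hence the trace identity in (3).

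Note that $H_0=-\nabla^2\log w(0,0)$. By (14), $w(0,y)\exp(\tfrac12y^\top Q_T^{-1}y)$ is the Laplace transform of a positive measure, so it is log-convex. Thus $H_0\preceq Q_T^{-1}$ for all $T$, and $H_0\preceq S(x_0)$.

Finally, let $e=e(x_0)\in E(x_0)$ be measurable. By (13), (14), and Lemma 1,
$$\mathbb E\big[|\partial_ew(0,y)|\,\big|\,x_0\big]\le\|\partial_e\mathcal N_T\|_{L^1}\le(e^\top Q_T^{-1}e)^{1/2}\xrightarrow[T\to\infty]{}0 .$$
So $\partial_ew(0,\cdot)\equiv0$ almost surely, and $H_0e=0$. Applying this to a measurable spanning family of $E(x_0)$ finishes the proof. ∎

### A.4 Proof of Theorem 1

By (1) and Proposition 1, $(\hat x(0),D\hat\varphi_T)$ converges in law to $(x_0,\Psi_T)$, where
$$\dot\Psi=(B_t+H_t)\Psi,\qquad\Psi_0=I .$$
The coefficient is stationary and integrable. By the Oseledets theorem, $T^{-1}\log s_i(\Psi_T)$ converges almost surely to the exponents of $\Psi$.

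By stationarity and Fubini's theorem, almost surely the first two relations in (3) hold at almost every time. For $e\in E(x_0)$ we have $\Phi_te\in E(x_t)$, so $H_t\Phi_te=0$ and
$$\Psi_te=\Phi_te .$$
Thus $E$ is an invariant subbundle on which $\Psi$ has exactly the nonnegative exponents of $b$. The spectrum of an integrable cocycle is the union of its spectra on an invariant subbundle and on the quotient. Define the $\theta_i$ as the exponents on $\mathbb R^d/E$.

By Liouville's formula, $\Lambda(x_0)+\sum_i\theta_i$ is the time average of $\operatorname{Tr}(B_t+H_t)$. Its mean is zero by (3), which gives the identity in part 1.

Put $K_t=S_t-H_t$. This matrix is positive semidefinite and vanishes on $E(x_t)$. By Lemma 1, $|z|_S^2=z^\top Sz$ defines a norm on the quotient. Its ratio to the Euclidean quotient norm is bounded above and below by finite positive measurable functions of $x_t$. By stationarity, the logarithms of these functions at time $T$ are $o(T)$ in probability. We may therefore compute the $\theta_i$ in the $S$-norm.

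For $\dot z=(B+S-K)z$, equation (2) gives
$$\frac{\mathrm d}{\mathrm dt}|z|_S^2=-2\,Sz\cdot Kz. \tag{15}$$
In particular, $B+S$ generates isometries of the quotient, and the quotient Jacobian of $\Psi_T$ in this norm is $\exp(-\int_0^T\operatorname{Tr}K_t\,\mathrm dt)$. Hence
$$\sum_i\theta_i=-\lim_{T\to\infty}\frac1T\int_0^T\operatorname{Tr}K_t\,\mathrm dt\le0, \tag{16}$$
which completes part 1.

If $\Lambda=0$ almost everywhere, then part 1 and (16) give $\mathbb E\operatorname{Tr}K_0=0$. So $K=0$, the quotient cocycle is isometric, and every $\theta_i$ vanishes. This proves part 2.

For part 3, both $|z|_S$ and the right side of (15) depend only on the projection of $z$ to $E^\perp$, so take $z\in E^\perp$. For any vector $a$,
$$-(a\cdot Sz)(a\cdot z)\le\tfrac12|a|^2\big(|Sz||z|-z\cdot Sz\big).$$
Kantorovich's inequality gives $|Sz||z|\le\frac{\kappa+1}{2\sqrt\kappa}\,z\cdot Sz$. Writing $K$ as a sum of matrices $aa^\top$, we obtain
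$$\frac{\mathrm d}{\mathrm dt}\log|z|_S\le\frac{(\sqrt\kappa-1)^2}{4\sqrt\kappa}\operatorname{Tr}K .$$
Averaging in time and using (16) proves part 3. ∎

### A.5 Proof of Proposition 2

The exponent $\gamma>0$ may decrease finitely many times below. Equations (8) and (9) remain valid on $\mathcal M$, with the extra term $2\epsilon\operatorname{Ric}(p,p)$ in $\mathcal L|p|^2$.

Given $x$, choose a parallel orthonormal frame along $\varphi_tx$ and express $B_t,\Phi_t$ in it. Set
$$r(t,\xi)=\rho\big(\exp_{\varphi_tx}(\sqrt\epsilon\,\xi)\big),\qquad F=\log r .$$
Then $P(x)=-\nabla^2F(0,0)$. As in (11), $r$ solves a uniformly parabolic equation whose coefficients have uniformly bounded derivatives on bounded sets of $\xi$. Its metric coefficients are $\delta_{ij}+O(\epsilon|\xi|^2)$, and its drift is $B_t\xi+O(\sqrt\epsilon(1+|\xi|^2))$.

**Step 1: Oscillation.** Any two balls of radius $\sqrt\epsilon$ are joined by an orbit segment of length between $1$ and $C\ell$. To see this, take orbit segments of length $C'\ell$ centered at the two centers. By transitivity, connect them, up to small jumps, by a segment of bounded length. The orbit that shadows this pseudo-orbit is exponentially close to each long segment at its midpoint [16].

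The parabolic Harnack inequality gives $r(0,\xi)\le Cr(t,\xi')$ for $|\xi|,|\xi'|\le1$ and $1\le t\le2$. Iterating it along the connecting orbit yields $\max\rho\le e^{C\ell}\min\rho$. After adding a constant to $u$, we thus have $0\le u\le C\epsilon\ell$.

**Step 2: Derivatives.** At a maximum of $|p|^2-Au$, equation (9) gives
$$0\ge\mathcal L(|p|^2-Au)\ge(A-C)|p|^2-C(1+A)\epsilon .$$
Choose $A=C+1$. Then $|p|^2\le C\epsilon$ at that point, so $|p|^2\le Au+C\epsilon\le C\epsilon\ell$ everywhere. Thus $|\nabla F|\le C\sqrt\ell$.

Now pass to the variables $(\ell t,\sqrt\ell\,\xi)$. On a unit cylinder, $F$ has bounded spatial gradient. Testing its equation against a fixed bump function shows that its weighted spatial average has a bounded time derivative. So $F$ has bounded oscillation there. Schauder estimates for $r/r(0,0)$ bound all derivatives of $F$ at the center. Since $x$ is arbitrary, in the original variables
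$$|\nabla^iu|\le C_i\,\epsilon(\ell/\epsilon)^{i/2},\qquad|\nabla_\xi^iF|\le C_i\,\ell^{i/2}\qquad(i\ge1), \tag{17}$$
the second bound holding for all $t$ and $|\xi|\le R:=\epsilon^{-1/8}$.

**Step 3: A comparison estimate.** By (17) and the expansions of the coefficients, for $|\xi|\le R$,
$$\partial_tF=\Delta F+|\nabla F|^2-B_t\xi\cdot\nabla F-\operatorname{Tr}B_t+\mathcal E,\qquad\|\mathcal E\|_{C^2_\xi}\le C\epsilon^{1/4}\ell^2 .$$
Let $\mathcal D=\partial_t-\Delta-(2\nabla F-B_t\xi)\cdot\nabla$ and $H=-\nabla^2F$. Differentiation gives
$$\mathcal D\nabla F=-B^\top\nabla F+\nabla\mathcal E,\qquad \mathcal DH=-2H^2-B^\top H-HB-\nabla^2\mathcal E. \tag{18}$$

Since $|\nabla F|\le C\sqrt\ell$, there is a constant $A'$ with $\mathcal D\big(e^{A't}(\ell+|\xi|^2)\big)\ge0$. Set $T=\ell/(8A')$. Suppose that on $[-T,0]\times\{|\xi|\le R\}$ a function $\phi$ satisfies
$$|\phi|\le C\ell,\qquad\phi(-T,\cdot)\le C\ell e^{-cT},\qquad\mathcal D\phi\le g(t)+C\epsilon^{1/4}\ell^2,$$
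with $g\ge0$. Apply the maximum principle with the lateral barrier $C\ell R^{-2}e^{A'(t+T)}(\ell+|\xi|^2)$. Since $R^{-2}e^{A'T}=\epsilon^{1/8}$, we obtain
$$\phi(0,\xi)\le\int_{-T}^0g\,\mathrm dt+O(\epsilon^\gamma)\qquad\text{for }|\xi|\le1. \tag{19}$$

**Step 4: Directions in $E$.** For a unit vector $e\in E^u(x)$, we have $|\Phi_te|\le Ce^{ct}$ when $t\le0$. By (18), the functions $\phi=\pm\Phi_te\cdot\nabla F$ satisfy the hypotheses of (19) with $g=0$. Hence $\partial_eF(0,\cdot)=O(\epsilon^\gamma)$ on the unit ball. Its second derivatives are $O(\ell^{3/2})$, so interpolation gives $Pe=O(\epsilon^\gamma)$.

For the flow direction, the gradient of (8) and the bounds (17) give
$$Pb=\epsilon\nabla(\Delta u+\operatorname{div}b)-2Pp-(\nabla b)^\top p=O(\sqrt\epsilon\,\ell^{3/2}).$$
Since $P$ is symmetric, $P=(n^\top Pn)\,nn^\top+O(\epsilon^\gamma)$.

**Step 5: The normal direction.** Let $\Pi_s$ be the projection onto $E^u$ along $\mathbb Rb\oplus E^s$ at $\varphi_sx$. For $t\le0$ put
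$$a_t=\sigma(x)\Phi_t^{-\top}n,\qquad e_t=2\int_{-\infty}^t\Phi_t\Phi_s^{-1}(I-\Pi_s)a_s\,\mathrm ds-2\int_t^0\Phi_t\Phi_s^{-1}\Pi_sa_s\,\mathrm ds .$$
Then $\dot e=Be+2a$ and $|a_t|+|e_t|\le Ce^{ct}$. Since $a_s\perp E^u$, formula (4) gives $n\cdot e_0=1$ and $2\int_{-\infty}^0|a_t|^2\mathrm dt=\sigma(x)$.

For $\phi=e_t^\top He_t$, equation (18) yields
$$\mathcal D\phi=-2|He|^2+4He\cdot a-e^\top(\nabla^2\mathcal E)e\le2|a|^2+C\epsilon^{1/4}\ell^2 .$$
By (19), $e_0^\top Pe_0\le\sigma+O(\epsilon^\gamma)$. The vector $e_0-n$ is bounded and lies in $E$, so Step 4 gives $n^\top Pn\le\sigma+O(\epsilon^\gamma)$. Taking $k=(\sigma-n^\top Pn)_+$ proves (5). ∎

### A.6 Proof of Theorem 2

Let $v^\tau=b+\tau p$, with flow $\psi_t$. All estimates below are uniform in $\tau\in[0,1]$.

**Step 1: A model equation.** The Anosov splitting is Hölder continuous [16]. So is $\sigma$, because the integrand in (4) decays exponentially and its Hölder constant grows at most exponentially.

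Fix $T_0$, to be chosen independently of $\epsilon$. For $0\le t\le T_0$, the points $\psi_tx$ and $\varphi_tx$ are $O(\sqrt{\epsilon\ell})$ apart. Identify their tangent spaces by parallel transport. By (5), after decreasing $\gamma$, the coefficient of the variational equation of $\psi$ differs by $O(\epsilon^\gamma)$ from that of
$$\dot Z=B_tZ+\tau(\sigma-k_t)\,n\,(n\cdot Z). \tag{20}$$
Here $\sigma$ and $n$ are evaluated at $\varphi_tx$, and $k_t=k(\psi_tx)\ge0$.

By (2), $z=\sqrt\sigma\,|n\cdot Z|$ satisfies
$$\dot z=-\big((1-\tau)\sigma+\tau k_t\big)z. \tag{21}$$
Thus $z$ is nonincreasing and $\int\tau k_tz\,\mathrm dt\le z_0$. Although $k_t$ may be large, the last term of (20) therefore has $L^1$ norm at most $Cz_0$ on each unit time interval.

Write $Z=Z^u+Z^c+Z^s$ in the splitting of $b$, and note that $z$ is comparable to $|Z^s|$. Duhamel's formula gives, with $C$ independent of $T_0$,
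$$|Z_t^s|\le C|Z_0^s|,\qquad|Z_t^c|\le C|Z_0^c|+C(1+t)|Z_0^s|,\qquad|\Phi_t^{-1}Z_t^u-Z_0^u|\le C|Z_0^s|. \tag{22}$$
The same holds from any starting time, so the propagators of (20) on $[0,T_0]$ are bounded independently of $\epsilon$. By Grönwall's inequality, $D\psi_{T_0}$ differs from the model propagator by $O(\epsilon^\gamma)$.

**Step 2: Expansion.** Consider cones $|Z^c|+|Z^s|\le\alpha|Z^u|$ with aperture $\alpha\le1/(2C)$. By (22), the model expands their vectors by at least $ce^{ct}$ and multiplies the aperture by at most $C(1+t)e^{-ct}$. Fix $T_0$ so that these factors are at least $3$ and at most $1/2$, respectively.

For small $\epsilon$, the map $D\psi_{T_0}$ then expands cone vectors by at least $2$, and sends aperture $\alpha$ to at most $\alpha/2+O(\epsilon^\gamma)$. The cone criterion [17] gives a dominated splitting with an expanding bundle $\hat E^u$ at angle $O(\epsilon^\gamma)$ from $E^u$. A dominated splitting of given dimensions is unique, so $\hat E^u$ is invariant under the whole flow. Hence $\hat E=\hat E^u\oplus\mathbb Rv^\tau$ is an invariant hyperplane field at angle $O(\epsilon^\gamma)$ from $E$.

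**Step 3: Contraction.** We show that the line bundle $T\mathcal M/\hat E$ is uniformly contracted. Give it the norm $\sqrt\sigma\,|\hat n\cdot Z|$, where $\hat n$ is a unit normal to $\hat E$. By (21), its multiplier over time $T_0$ is at most $e^{-c(1-\tau)}+O(\epsilon^\gamma)$. This is less than $1$ when $1-\tau\ge\epsilon^{\gamma/2}$.

If $1-\tau<\epsilon^{\gamma/2}$, we use volume instead. Since $\operatorname{div}(\rho v_\epsilon)=0$,
$$\rho^{-1}\operatorname{div}(\rho v^\tau)=-(1-\tau)\big(\Delta u-\epsilon^{-1}|p|^2\big)=O(\epsilon^{\gamma/2}\ell).$$
Therefore $\det D\psi_t\le(\max\rho/\min\rho)\exp(C\epsilon^{\gamma/2}\ell\,t)$ for $t\ge0$. The Jacobian on $\hat E$ grows at least like a constant times $2^{t/T_0}$. So for small $\epsilon$ the quotient again contracts exponentially.

The backward derivatives on $\hat E$ are bounded. Together with the contraction of the quotient, this gives an invariant contracted complement to $\hat E$ by the graph transform. Hence $v^\tau$ is Anosov.

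**Step 4: Orbit equivalence and exponents.** The path $\tau\mapsto v^\tau$ is continuous in $C^1$. Structural stability along it shows that $v_\epsilon$ and $b$ are orbit equivalent. A smooth volume-preserving Anosov flow is ergodic [16], and by Pesin's formula its entropy is the sum of its positive exponents.

The model propagator equals $\Phi_t$ on $E^u$, and $\hat E^u$ is within $O(\epsilon^\gamma)$ of $E^u$. So this sum is
$$\frac1{T_0}\int\log\big|\det(D\hat\varphi_{T_0}|_{\hat E^u})\big|\,\rho=\frac1{T_0}\int\log\big|\det(D\varphi_{T_0}|_{E^u})\big|\,\rho+O(\epsilon^\gamma).$$
The last integrand is continuous. By Kifer's theorem [6], the stationary measures $\rho_\epsilon$ of a transitive Anosov flow converge weakly to its SRB measure. The right side therefore tends to the sum of the positive SRB exponents, which is the SRB entropy $\Lambda$. All exponents of a volume-preserving flow sum to zero, so the negative exponent tends to $-\Lambda$. ∎
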